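# LOCAL SEARCH IN PARTICLE FILTERS: UNIFORM CONSISTENCY AND A CHARACTERIZATION OF GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The LS-N-IPS filter moves each of its $N$ particles to the most likely point within distance $\lambda$ and does not correct the weights. We ask when it approximates the posterior no matter how reliable the observations are. The observations are linear, and the dynamics satisfy mixing, Lipschitz and moment conditions. For Gaussian observation noise, the mean error on bounded Lipschitz functions is $O(\lambda+(N\lambda^k)^{-1/2})$, uniformly in time and over all observation matrices of rank at most $k$. This order is exact when $k$ is less than the state dimension. If the state has dimension at least two and the observation at least three, every other positive, locally Lipschitz, unimodal noise density leaves a worst-case bias that does not vanish with $\lambda$. This follows from a characterization theorem: in dimension three or more, the Gaussians are the only such densities whose maxima and integrals along parallel lines are proportional in every direction.

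**Keywords:** Particle filter, Local search, Profile likelihood, Characterization of the normal law

## 1. INTRODUCTION

The basic particle filter, N-IPS (Del Moral, 1998), copes badly with accurate sensors, because few predictions land where the likelihood is appreciable. Torma and Szepesvári (2001) proposed a remedy called LS-N-IPS. Each prediction is replaced by the result of a local search for high likelihood, and is then weighted as if it had not been moved.

The search introduces a bias. For a fixed smooth likelihood, a short search makes this bias small. However, the method is meant for likelihood peaks that are narrow compared with the search length. There the weights record the height of a peak, whereas Bayes' rule depends on its mass.

In this article we ask for which observation noises this does no harm. More precisely: for which noises does LS-N-IPS, with a short search and many particles, approximate the posterior *uniformly over all linear sensors*, however reliable?

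We work with mixing dynamics and unimodal noise, under assumptions (A1) and (A2) below. For Gaussian noise the error is uniformly small. When some direction of the state is unobserved, we also find its exact order and the best search length, and show that N-IPS has no such guarantee. With at least two state variables and three measurements, no other noise will do. The case of two measurements is settled only for noise with elliptical level sets.

The negative half rests on a result of independent interest. It is familiar that maximizing a Gaussian density over a variable gives the same function, up to a constant, as integrating that variable out. We prove the converse for positive, locally Lipschitz, unimodal densities in dimension at least three.

Section 2 gives the setting and the main theorem. Gaussian noise is treated in Section 3. The characterization is proved in Section 4 and applied to the filter in Section 5. Earlier work is discussed in Section 6, and Section 7 concludes.

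## 2. THE ALGORITHM AND THE QUESTION

Consider the system

$$X_{t+1}=f(X_t)+W_t,\qquad t\ge0, \tag{1}$$
$$Y_t=HX_t+V_t,\qquad t\ge1, \tag{2}$$

with $X_t\in\mathbb R^d$ and $Y_t\in\mathbb R^m$. The initial state $X_0\sim\pi_0$ and all noise variables are independent. The posterior of $X_t$ given $Y_1,\dots,Y_t$ is $\pi_t$. Large singular values of $H$ correspond to reliably observed directions. We assume:

**(A1)** The map $f$ is bounded and Lipschitz. The $W_t$ have a positive density $p$ with Lipschitz logarithm, and $E|W_t|^{d+1}<\infty$.

**(A2)** The $V_t$ have a positive, locally Lipschitz density $\varphi$ which is *unimodal*, meaning that all the sets $\{\varphi\ge s\}$ are convex.

Assumption (A2) covers all positive log-concave densities and the multivariate Student densities. Assumption (A1) allows Laplace or logistic $W_t$, but not Gaussian $W_t$. It implies that the transition density $K(x,z)=p(z-f(x))$ satisfies the usual mixing condition

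$$\varepsilon\,p(z)\le K(x,z)\le p(z)/\varepsilon \tag{3}$$

for some $\varepsilon\in(0,1/2]$, and that $\log K$ is $L$-Lipschitz in each variable for some $L$. A density with $L$-Lipschitz logarithm is bounded, and the class of such densities is closed under mixtures and marginals.

Write $g(y|x)=\varphi(y-Hx)$. Let $S_\lambda(x,y)$ be any measurable choice of a maximizer of $g(y|\cdot)$ over the closed Euclidean ball $B(x,\lambda)$. LS-N-IPS runs as follows.

1. Draw $X_0^{(1)},\dots,X_0^{(N)}$ independently from $\pi_0$.
2. For $t=1,2,\dots$:
   - Draw $\xi^{(i)}\sim K(X_{t-1}^{(i)},\cdot)$ independently.
   - Set $Z^{(i)}=S_\lambda(\xi^{(i)},Y_t)$, with weight $w_i\propto g(Y_t|Z^{(i)})$.
   - Draw $X_t^{(1)},\dots,X_t^{(N)}$ independently from $\sum_iw_i\delta_{Z^{(i)}}$.

The case $\lambda=0$ is N-IPS. We suppress the observation when it is fixed, and put

$$\bar g(x)=\max_{B(x,\lambda)}g,\qquad\text{so that}\quad w_i\propto\bar g(\xi^{(i)}).$$

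Let $\pi_t^N$ be the empirical measure of the $X_t^{(i)}$. Write $\mu(F)=\int F\,d\mu$, and let $\mathcal F$ be the set of 1-Lipschitz functions bounded by 1. The worst-case error is

$$\mathcal E_k(N,\lambda)=\sup_{\operatorname{rank}H\le k}\ \sup_{t\ge1}\ \sup_{F\in\mathcal F}\ E\,|\pi_t^N(F)-\pi_t(F)|,$$

where the expectation is over the observations and the algorithm. We call LS-N-IPS *uniformly consistent* if

$$\lim_{\lambda\downarrow0}\ \limsup_{N\to\infty}\ \mathcal E_{\min(d,m)}(N,\lambda)=0 .$$

**Theorem 2.1.** *Assume (A1), (A2), $d\ge2$ and $m\ge3$. Then LS-N-IPS is uniformly consistent if and only if $\varphi$ is Gaussian.*

This follows from Theorems 3.1 and 5.1 below.

A simple example shows the mechanism. Let $d=m=2$, $H=\operatorname{diag}(R,1)$ and $\varphi(v)\propto(1+|v|^2)^{-a}$ with $a>1$. As $R\to\infty$, Bayes' rule integrates out the reliable coordinate and weights the other by $(1+(y_2-x_2)^2)^{-a+1/2}$. The search maximizes over the reliable coordinate instead. Letting $R\to\infty$ and then $\lambda\downarrow0$ gives the weight $(1+(y_2-x_2)^2)^{-a}$, which has the wrong exponent.

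## 3. UNIFORM CONVERGENCE UNDER GAUSSIAN NOISE

In this section $c$ and $C$ denote positive constants depending only on $f$, $p$ and $\pi_0$.

**Theorem 3.1.** *Assume (A1), and let $\varphi$ be Gaussian. For $1\le k\le\min(d,m)$, $N\ge1$ and $0\le\lambda\le1$,*

$$\mathcal E_k(N,\lambda)\le C\min\Big\{1,\ \lambda+\frac1{\sqrt{N\lambda^k}}\Big\}. \tag{4}$$

*If $k<d$, the reverse inequality holds with $c$ in place of $C$.*

For $k<d$, the best search length in $[0,1]$ and the resulting error are therefore both of order $N^{-1/(k+2)}$. The worst-case error of N-IPS is at least $c$ for every $N$.

The proof uses the following lemma, whose bound does not depend on $P$ or on the dimension.

**Lemma 3.2.** *Let $G(x)=\exp(-\frac12(x-x_0)^TP(x-x_0))$ with $P$ positive definite, and let $\bar G(x)=\max_{B(x,\lambda)}G$. There are random vectors $\zeta,\bar\zeta$ with densities proportional to $G,\bar G$ such that $|\zeta-\bar\zeta|\le\lambda$ almost surely.*

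*Proof.* Take $x_0=0$. Let $\Pi(x)$ be the point of $B(0,\lambda)$ nearest to $x$ in the norm defined by $P$. The map $\Pi$ is Lipschitz. The function $U=-\log\bar G$ is half the squared distance to the ball in that norm, so $\nabla U(x)=P(x-\Pi(x))$.

With a common Brownian motion $\omega$, consider

$$d\bar\zeta_\tau=-(\bar\zeta_\tau-\Pi(\bar\zeta_\tau))\,d\tau+\sqrt2P^{-1/2}d\omega_\tau,\qquad d\zeta_\tau=-\zeta_\tau\,d\tau+\sqrt2P^{-1/2}d\omega_\tau .$$

The first is the Langevin diffusion with drift $-P^{-1}\nabla U$, whose invariant density is proportional to $\bar G$. Start both at one point drawn from that density. Then

$$|\bar\zeta_\tau-\zeta_\tau|=\Big|\int_0^\tau e^{-(\tau-u)}\Pi(\bar\zeta_u)\,du\Big|\le\lambda .$$

The law of $\zeta_\tau$ tends to the law with density proportional to $G$. Any weak limit point of the joint laws is the required coupling. □

*Proof of Theorem 3.1.* An affine change of the observation makes $\varphi$ standard Gaussian. In Steps 1–3 we may assume $\lambda>0$ and omit the minimum with 1, since $\mathcal E_k\le2$.

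*Step 1: the error of one update.* The functions $g$ and $\bar g$ depend only on the projection of $x$ onto the row space of $H$. On that space they are multiples of a pair $G,\bar G$ as in Lemma 3.2. Hence, for $\psi\ge0$,

$$\int g\psi=\kappa\int_{\ker H}E\psi(\zeta+z)\,dz,\qquad \int\bar g\psi=\bar\kappa\int_{\ker H}E\psi(\bar\zeta+z)\,dz,$$

with $\kappa,\bar\kappa$ independent of $\psi$.

Let $\eta$ be a density with $L$-Lipschitz logarithm. Let $\psi,\bar\psi>0$ satisfy $|\log\bar\psi(\bar x)-\log\psi(x)|\le A$ whenever $|x-\bar x|\le\lambda$. The two representations give

$$e^{-A-2L\lambda}\,\frac{\eta(g\psi)}{\eta(g)}\le\frac{\eta(\bar g\bar\psi)}{\eta(\bar g)}\le e^{A+2L\lambda}\,\frac{\eta(g\psi)}{\eta(g)}. \tag{5}$$

For $F\in\mathcal F$, take $\psi=F+2$, $\bar\psi=\psi\circ S_\lambda$ and $A=2\lambda$. This yields

$$\Big|\frac{\eta(\bar g\,F\circ S_\lambda)}{\eta(\bar g)}-\frac{\eta(gF)}{\eta(g)}\Big|\le C\lambda . \tag{6}$$

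Let $E_t$ denote expectation given all observations and the particles up to time $t-1$. Under this conditioning the $\xi^{(i)}$ are independent, and the average of their densities is $\eta=\pi_{t-1}^NK$. Put

$$a_N=\frac1N\sum_i\bar g(\xi^{(i)})F(Z^{(i)}),\qquad b_N=\frac1N\sum_i\bar g(\xi^{(i)}).$$

Both have conditional variance at most $\eta(\bar g^2)/N$. Since $|a_N|\le b_N$,

$$\Big|\frac{a_N}{b_N}-\frac{E_ta_N}{E_tb_N}\Big|\le\frac{|a_N-E_ta_N|+|b_N-E_tb_N|}{\eta(\bar g)} .$$

Resampling adds a mean error of at most $N^{-1/2}$. Let $T_t$ be the exact filter update at time $t$. By (3) and (6),

$$E_t\big|\pi_t^N(F)-(T_t\pi_{t-1}^N)(F)\big|\le C\Big(\lambda+\frac{\chi_t}{\sqrt N}\Big),\qquad \chi_t=\frac{p(\bar g^2)^{1/2}}{p(\bar g)}\ge1. \tag{7}$$

Here $F\in\mathcal F$ may depend on the conditioning variables.

*Step 2: the mean of $\chi_t$.* We claim that

$$E\chi_t\le C\lambda^{-k/2}. \tag{8}$$

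This is trivial if $H=0$. Otherwise work on the row space of $H$, of dimension $j\le k$. Let $q$ be the marginal of $p$ on it, and let $\bar\mu$ have density $q\bar g/q(\bar g)$.

If $z$ maximizes $g$ over $B(x,\lambda)$, then $\bar g\ge\bar g(x)$ on $B(z,\lambda)\subset B(x,2\lambda)$. Therefore

$$\frac{\bar g(x)}{q(\bar g)}\le C\lambda^{-j}\int\mathbf 1\{|x-x'|\le2\lambda\}\,\frac{\bar\mu(dx')}{q(x')}.$$

As a function of $x$, the indicator has $L^2(q)$ norm at most $C(\lambda^jq(x'))^{1/2}$. Minkowski's inequality, followed by (5) with $\psi=\bar\psi=q^{-1/2}$, gives

$$\chi_t\le C\lambda^{-j/2}\,\bar\mu(q^{-1/2})\le C\lambda^{-j/2}\,\frac{\int g(Y_t|x)\sqrt{q(x)}\,dx}{\int g(Y_t|x)\,q(x)\,dx}.$$

By (3), the density of $Y_t$ is at most $\varepsilon^{-1}\int g(y|x)q(x)\,dx$. Hence $E\chi_t\le C\lambda^{-j/2}\int\sqrt q$. By Cauchy–Schwarz,

$$\Big(\int\sqrt q\Big)^2\le E(1+|W_0|)^{d+1}\int_{\mathbb R^j}(1+|x|)^{-d-1}dx\le C,$$

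which proves (8).

*Step 3: propagation in time.* Put $T_{s,t}=T_t\cdots T_{s+1}$, $\mu_0=\pi_0$ and $\mu_s=T_s\pi_{s-1}^N$. Then

$$\pi_t^N(F)-\pi_t(F)=\sum_{s=0}^t\big[(T_{s,t}\pi_s^N)(F)-(T_{s,t}\mu_s)(F)\big]. \tag{9}$$

With $g_s=g(Y_s|\cdot)$, define $h_t=1$, $F_t=F$ and

$$h_s=\frac{K(g_{s+1}h_{s+1})}{p(g_{s+1}h_{s+1})},\qquad F_s=\frac{K(g_{s+1}h_{s+1}F_{s+1})}{K(g_{s+1}h_{s+1})}.$$

Then $(T_{s,t}\mu)(F)=\mu(h_sF_s)/\mu(h_s)$ and $\varepsilon\le h_s\le1/\varepsilon$. By (3), the Markov kernel taking $F_{s+1}$ to $F_s$ dominates $\varepsilon^2$ times a fixed probability measure. The oscillation of $F_s$ is thus at most $2(1-\varepsilon^2)^{t-s}$.

Let $a=(T_{s,t}\mu_s)(F)$ and $\tilde F=h_s(F_s-a)$. The $s$th term of (9) equals $(\pi_s^N(\tilde F)-\mu_s(\tilde F))/\pi_s^N(h_s)$. For $s<t$, the number $a$ lies between the infimum and the supremum of $F_{s+1}$, and

$$\tilde F=\frac{K\big(g_{s+1}h_{s+1}(F_{s+1}-a)\big)}{p(g_{s+1}h_{s+1})}.$$

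Since $K(\cdot,z)$ is $Lp(z)/\varepsilon$-Lipschitz, the supremum norm and Lipschitz constant of $\tilde F$ are at most $C(1-\varepsilon^2)^{t-s}$. The same is clear for $s=t$.

Apply (7) and (8) to the terms with $s\ge1$, and the bound for independent sampling to $s=0$. Summing the geometric series proves (4).

*Step 4: the lower bound.* Fix $N$ and $\lambda$, and take $t=1$. The $\xi^{(i)}$ are independent with density $\eta=\pi_0K$, and are independent of $(X_1,V_1)$.

First let $Hx=(\delta x_1,0,\dots,0)$ and $F(x)=\tanh x_1$, and let $\delta\downarrow0$. The weights tend to $1/N$ and $\pi_1$ tends to $\eta$. For small $\delta$ every particle moves by $\pm\lambda$ along the first axis, the sign being that of the first coordinate of $V_1$. Jensen's inequality given $(X_1,V_1)$ and bounded convergence yield

$$\mathcal E_k\ge\min_\pm\big|\eta\big(\tanh(x_1\pm\lambda)-\tanh x_1\big)\big|\ge c\lambda. \tag{10}$$

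Next let $x'$ denote the first $k<d$ coordinates of $x$. Take $Hx=R(x',0)$ and $F(x)=\tanh x_d$. Jensen's inequality for the resampling gives

$$\mathcal E_k+\lambda\ge E\Big|\sum_iw_iF(\xi^{(i)})-\pi_1(F)\Big|.$$

Given $X_1$, $V_1$ and all $\xi^{(i)\prime}$, the weights and $\pi_1(F)$ are fixed, and the $F(\xi^{(i)})$ are independent. Let $\sigma(x')$ be the mean absolute difference of $F$ at two independent draws from $\eta$ conditioned on $x'$. This function is bounded away from zero on compact sets. Symmetrization, Khintchine's inequality and Jensen's inequality give

$$\mathcal E_k+\lambda\ge c\,E\Big(\sum_iw_i^2\,\sigma(\xi^{(i)\prime})^2\Big)^{1/2}.$$

Let $n$ count the particles with $|\xi^{(i)\prime}-X_1'|\le\lambda$, so that $En\le CN\lambda^k$. As $R\to\infty$, the weights almost surely become uniform on these particles. If $n=0$, they concentrate on the particle minimizing $|\xi^{(i)\prime}-X_1'|$.

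The event $\{|X_1'|\le1,\ |\xi^{(1)\prime}|\le1\}$ has probability at least $c$. On it, every particle with positive limiting weight has $|\xi^{(i)\prime}|\le3$. By Markov's inequality we may also require $n\le CN\lambda^k$ while losing at most half of this probability. Fatou's lemma now gives

$$\mathcal E_k+\lambda\ge c\min\{1,(N\lambda^k)^{-1/2}\}.$$

Together with (10), this proves the lower bound. □

## 4. A CHARACTERIZATION OF THE GAUSSIAN DENSITY

For a line $\ell\subset\mathbb R^m$, let $I(\ell)$ be the integral of $\varphi$ along $\ell$, and let $M(\ell)$ be its maximum on $\ell$.

**Theorem 4.1.** *Let $m\ge3$, and let $\varphi$ be a positive, locally Lipschitz, unimodal density on $\mathbb R^m$. The ratio $I(\ell)/M(\ell)$ depends only on the direction of $\ell$ if and only if $\varphi$ is Gaussian.*

We use the following classical theorem of Blaschke, in the form due to Marchaud (1959), which needs neither smoothness nor symmetry. See also the survey by Soltan (2019).

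> Let $\Omega\subset\mathbb R^3$ be a compact convex set with nonempty interior. Suppose that for every direction there is a plane $\Sigma$ such that every supporting line of $\Omega$ with that direction meets $\Omega\cap\Sigma$. Then $\Omega$ is an ellipsoid.

We also need two lemmas. Put $\Omega_s=\{\varphi\ge s\}$.

**Lemma 4.2.** *Under (A2), $\varphi$ vanishes at infinity and attains its maximum $s_0$. It is integrable on every affine subspace through a maximizer. The functions $I$ and $M$ are finite, positive and continuous.*

*Proof.* For $0<s<\sup\varphi$, the closed convex set $\Omega_s$ has interior points and finite volume, so it is compact. This proves the first assertion and the continuity of $M$.

Place a maximizer at the origin. For $s\le s_0/2$, the set $\Omega_s$ contains a fixed ball $B=B(0,\delta)$. For any subspace $\mathcal V$, it therefore contains $\frac12(\Omega_s\cap\mathcal V)+\frac12(B\cap\mathcal V^\perp)$. Thus the volume of the section $\Omega_s\cap\mathcal V$ is at most a constant times $\operatorname{vol}\Omega_s$, which is integrable in $s$. Hence $\varphi$ is integrable on $\mathcal V$. Taking lines for $\mathcal V$ also gives $\int_0^{s_0}\operatorname{diam}\Omega_s\,ds<\infty$.

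Finally, $I(\ell)=\int_0^{s_0}\operatorname{length}(\Omega_s\cap\ell)\,ds$. Unless $s=M(\ell)$, the line misses $\Omega_s$ or meets its interior, so the integrand is continuous at $\ell$. Dominated convergence finishes the proof. □

**Lemma 4.3.** *Let $y$ be continuous and integrable on $(0,s_0)$. Suppose that for each $s\in(0,s_0)$ there is a positive nondecreasing function $w_s$ on $(0,s)$ such that*

$$\int_0^s(y(u)-y(s))\,w_s(u)\,du=0,$$

*the integral converging absolutely. Then $y$ is constant.*

*Proof.* Fix $s_1<s_0$. Let $\bar y$ be the mean of $y$ on $(0,s_1)$, and put $G(s)=\int_0^s(y-\bar y)$, so that $G(0)=G(s_1)=0$.

Suppose that $G\not\equiv0$ on $[0,s_1]$. After a change of sign, $G$ has a positive maximum at an interior point $s$, where $y(s)=\bar y$. Let $u_\tau$ be the left endpoint of the interval $\{w_s>\tau\}$, with $u_\tau=s$ if it is empty. By Fubini's theorem,

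$$0=\int_0^\infty\big(G(s)-G(u_\tau)\big)\,d\tau .$$

The integrand is nonnegative. Choose $\delta\in(0,s)$ with $G<G(s)$ on $[0,\delta]$. The integrand is then positive for $\tau<w_s(\delta)$, a contradiction. So $y=\bar y$ on $(0,s_1)$, and $s_1$ was arbitrary. □

*Proof of Theorem 4.1.* The restrictions of a Gaussian to parallel lines are multiples of translates of one function, which proves sufficiency.

For necessity, place a maximizer at the origin. By Lemma 4.2, the normalized restriction of $\varphi$ to any three-dimensional subspace satisfies the hypotheses. If all these restrictions are Gaussian, then the continuous function $\log(s_0/\varphi)$ obeys the parallelogram law, and so is a positive definite quadratic form. We may thus assume $m=3$.

*Step 1: parallel supporting lines touch a level set along a plane.* For $x,v\in\mathbb R^2$, put

$$J(x,v)=\int\varphi(x+\tau v,\tau)\,d\tau,\qquad M(x,v)=\max_\tau\varphi(x+\tau v,\tau).$$

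The hypothesis says that $J=\rho(v)M$ for some $\rho(v)>0$.

The function $M$ is locally Lipschitz, because the maximizing $\tau$ are locally bounded. The set $D_s=\{x:M(x,v)\ge s\}$ is the projection of $\Omega_s$ along $(v,1)$. Its area is $\frac12\int_{\partial\Omega_s}|\nu\cdot(v,1)|$, where $\nu$ is the unit normal, and this is convex in $v$. Since $\int J\,dx=1$,

$$1/\rho(v)=\int M\,dx=\int_0^{s_0}\operatorname{area}(D_s)\,ds .$$

So $1/\rho$ is convex, and $\rho$ and $J$ are locally Lipschitz.

Line integrals satisfy the equation of John (1938),

$$\partial_{x_1}\partial_{v_2}J=\partial_{x_2}\partial_{v_1}J, \tag{11}$$

in the sense of distributions. Indeed, for smooth compactly supported $\varphi$ both sides equal $\int\tau\,\partial_1\partial_2\varphi\,d\tau$. The general case follows by approximation, since $\varphi\mapsto J(\cdot,v)$ is a contraction in $L^1$.

Line maxima satisfy a first-order relation. If $\tau$ is a maximizer for $(x,v)$, then $M(x-\tau e,v+e)\ge M(x,v)$ for all $e\in\mathbb R^2$, because all these lines pass through the maximizing point. Hence, wherever $M$ is differentiable,

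$$\nabla_vM=\tau\,\nabla_xM. \tag{12}$$

By Rademacher's theorem, Fubini's theorem and (11), almost every $v$ has the following properties:

- $\rho$ is differentiable at $v$;
- (12) holds for almost every $x$;
- the locally bounded field $x\mapsto\nabla_vJ(x,v)$ has zero distributional curl.

Fix such a $v$. From now on $\nabla$ acts on $x$. The third property gives $\nabla_vJ=\rho(v)\nabla\Phi$ for a locally Lipschitz function $\Phi$ on $\mathbb R^2$. With $b=\nabla_v\rho(v)/\rho(v)$, equation (12) gives $\nabla\Phi=bM+\tau(x)\nabla M$. The function $\Psi=\Phi-(b\cdot x)M$ therefore satisfies

$$\nabla\Psi=\gamma\,\nabla M\quad\text{a.e.},\qquad \gamma(x)=\tau(x)-b\cdot x. \tag{13}$$

Call $x$ *regular* if $\Psi$ and $M$ are differentiable there, (13) holds there, and $\nabla M(x)\ne0$. Call $s\in(0,s_0)$ *regular* if almost every point, by arc length, of the closed convex curve $\partial D_s$ is regular. We have $M=s$ on this curve. By the coarea formula, almost every $s$ is regular.

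For regular $s$, equation (13) shows that $\Psi$ has zero derivative almost everywhere along $\partial D_s$. The curve is connected, so $\Psi$ equals a constant $\beta(s)$ on it. This is where dimension three is needed.

Take regular levels $s_j\uparrow s$ and a regular point $x\in\partial D_s$. The ray from $x$ in the direction $-\nabla M(x)$ meets $\partial D_{s_j}$ at a point $x^{(j)}$, and $x^{(j)}\to x$. Hence

$$\gamma(x)=\lim_j\frac{\Psi(x^{(j)})-\Psi(x)}{M(x^{(j)})-M(x)}=\lim_j\frac{\beta(s_j)-\beta(s)}{s_j-s}.$$

The last limit, say $\gamma_s$, does not depend on $x$. So for a dense set of $x\in\partial D_s$, the corresponding supporting line meets $\Omega_s$ in the plane

$$\Sigma=\{(x+\tau v,\tau):\ x\in\mathbb R^2,\ \tau=b\cdot x+\gamma_s\}.$$

As $\Omega_s$ is closed, this holds for every $x\in\partial D_s$. Note that the normal direction of $\Sigma$ does not depend on $s$.

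*Step 2: the level sets are homothetic ellipsoids.* Choose a countable dense set of $v$ as in Step 1. Almost every $s$ is regular for all of them. For such $s$, the set $\Omega_s$ satisfies the hypothesis of the Blaschke–Marchaud theorem for a dense set of directions.

The hypothesis extends to a limit of such directions. Indeed, a subsequence of the corresponding planes converges, each supporting line in the limit direction is a limit of supporting lines in the approximating directions, and $\Omega_s$ is compact. Thus $\Omega_s$ is an ellipsoid, defined by a positive definite matrix $Q_s$.

Its contact plane for the direction $\theta$ has normal $Q_s\theta$. For two such levels $s,s'$, Step 1 shows that $Q_s\theta$ and $Q_{s'}\theta$ are parallel for a dense set of $\theta$. Hence $Q_s$ and $Q_{s'}$ are proportional.

The hypothesis of the theorem is invariant under linear changes of variables, so we may assume that almost every $\Omega_s$ is a ball. Since $\Omega_s=\bigcap_{u<s}\Omega_u$, we then have $\Omega_s=B(a_s,r_s)$ for every $s\in(0,s_0]$.

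*Step 3: the balls are concentric and have Gaussian radii.* The integral of $I$ over all lines with a given direction is 1. The corresponding integral of $M$ is now also independent of the direction. Hence $I(\ell)=\rho_0M(\ell)$ for all lines, with a single constant $\rho_0$.

We claim that $r_s$ is continuous and $r_{s_0}=0$. It is nonincreasing and left-continuous. If the claim fails, then for some $s$ an open set of parallel lines meets the interior of $\Omega_s$ and misses $\{\varphi>s\}$. On these lines $M=s$, so $I$ is constant. But $I(\ell)=\int_0^s\operatorname{length}(\Omega_u\cap\ell)\,du$ is a strictly concave function of the position of $\ell$, a contradiction.

The balls are nested, so $|a_s-a_u|\le|r_s-r_u|$, and $a_s$ is continuous too. Both $r_s^2$ and $|a_s|\le r_s$ are integrable in $s$, because $\operatorname{vol}\Omega_s$ is.

Take a line tangent to $\Omega_s$, where $s<s_0$. Let $h(u)$ be half the length of its chord in $\Omega_u$. Then $h$ is positive and nonincreasing on $(0,s)$, and

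$$\int_0^sh(u)\,du=\rho_0s/2. \tag{14}$$

Fix orthonormal vectors $n,\theta$, and apply this to the two lines $a_s\pm r_sn+\mathbb R\theta$. Their half-chords satisfy

$$h_+(u)^2-h_-(u)^2=4r_s\,n\cdot(a_u-a_s).$$

Subtracting the two instances of (14) gives

$$\int_0^s\frac{n\cdot a_u-n\cdot a_s}{h_+(u)+h_-(u)}\,du=0 .$$

By Lemma 4.3, $n\cdot a_s$ is constant. As $n$ is arbitrary, $a_s=a_{s_0}=0$ for all $s$.

Now $h(u)^2=r_u^2-r_s^2$. With $\alpha=\rho_0^2/\pi$, the function $h_0(u)=\sqrt{\alpha\log(s/u)}$ also satisfies (14). Putting $y(u)=r_u^2+\alpha\log u$ and subtracting again, we get

$$\int_0^s\frac{y(u)-y(s)}{h(u)+h_0(u)}\,du=0 .$$

By Lemma 4.3, $y$ is constant. Thus $r_s^2=\alpha\log(s_0/s)$, that is, $\varphi(z)=s_0e^{-|z|^2/\alpha}$. □

## 5. FAILURE UNDER NON-GAUSSIAN NOISE

For any other noise, the bias appears at the first observation and persists with infinitely many particles.

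**Theorem 5.1.** *Assume (A1), (A2), $d\ge2$ and $m\ge3$, and suppose that $\varphi$ is not Gaussian. There are orthogonal nonzero vectors $\theta,b\in\mathbb R^m$, a function $F\in\mathcal F$ and constants $\kappa,\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0]$ and all sufficiently large $R$, depending on $\lambda$, the sensor $Hx=Rx_1\theta+x_2b$ gives*

$$\lim_{N\to\infty}E\,|\pi_1^N(F)-\pi_1(F)|\ge\kappa .$$

*Proof.* By Theorem 4.1, there is a unit vector $\theta$ such that $I/M$ is not constant on the lines parallel to $\theta$. Write $I(y)$ and $M(y)$ for the values on $y+\mathbb R\theta$. Choose $y_0$ and $b\perp\theta$ so that $I/M$ takes different values at $y_0$ and $y_0-b$.

Let $\eta=\pi_0K$, and let $\eta_2$ be its marginal density in the first two coordinates. Write $x^*=X_1$ and $U=x_2^*b+V_1$. The likelihood is

$$g(x)=\varphi\big(U-x_2b+R(x_1^*-x_1)\theta\big).$$

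Let $F\in\mathcal F$ depend only on $x_2$.

For the exact filter, substitute $\tau=R(x_1^*-x_1)$. The density $\eta_2$ is bounded and continuous. By Fubini's theorem, $\varphi$ is almost surely integrable on the plane $U+\operatorname{span}(\theta,b)$. Dominated convergence gives $\pi_1(F)\to\mu_I(F)$ as $R\to\infty$, where

$$\mu_I(dz)\propto I(U-zb)\,\eta_2(x_1^*,z)\,dz .$$

For the search, fix $\lambda\in(0,1]$ and recall that $\varphi$ vanishes at infinity. If $|x_1-x_1^*|>\lambda$, then $\bar g(x)\to0$ as $R\to\infty$. If $|x_1-x_1^*|<\lambda$, then $\bar g(x)$ stays bounded away from zero, so the first coordinate of the maximizer tends to $x_1^*$. Moves of order $1/R$ in that coordinate suffice to maximize along $\theta$. Therefore

$$\bar g(x)\to\max\big\{M(U-(x_2+e)b):\ e^2\le\lambda^2-(x_1-x_1^*)^2\big\}.$$

We have $\bar g\le s_0$, and $\eta_2(x_1,z)\le e^L\eta_2(x_1^*,z)$ for $|x_1-x_1^*|\le1$. Two applications of dominated convergence give

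$$\lim_{\lambda\downarrow0}\lim_{R\to\infty}\frac{\eta(\bar gF)}{2\lambda}=\int F(z)\,M(U-zb)\,\eta_2(x_1^*,z)\,dz .$$

The same holds with $F=1$. Hence $\eta(\bar gF)/\eta(\bar g)$ has the iterated limit $\mu_M(F)$, where

$$\mu_M(dz)\propto M(U-zb)\,\eta_2(x_1^*,z)\,dz .$$

By the continuity in Lemma 4.2, $\mu_I\ne\mu_M$ whenever $U$ is close to $y_0$. This event has positive probability. A countable family of 1-Lipschitz functions bounded by 1 separates probability measures on the line. So we can choose $F$ with

$$2\kappa:=E|\mu_M(F)-\mu_I(F)|>0.$$

For fixed $R$ and $\lambda$, the law of large numbers and the bound $|F\circ S_\lambda-F|\le\lambda$ give

$$\lim_{N\to\infty}E|\pi_1^N(F)-\pi_1(F)|\ge E\Big|\frac{\eta(\bar gF)}{\eta(\bar g)}-\pi_1(F)\Big|-\lambda .$$

By bounded convergence, the right side tends to $2\kappa$ as $R\to\infty$ and then $\lambda\downarrow0$. □

Step 3 of the proof of Theorem 4.1 works unchanged in the plane. Theorems 2.1, 4.1 and 5.1 therefore also hold for $m=2$ when the sets $\Omega_s$, $0<s<s_0$, are homothetic ellipses.

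## 6. RELATED WORK

Torma and Szepesvári (2001) gave a time-uniform bound by treating the search as a perturbation of the dynamics in Hilbert's projective metric. That bound requires a likelihood bounded above and below, and it deteriorates as the likelihood becomes peaked. It also requires the perturbed kernel to have a density. This fails for the exact search under Gaussian noise, which puts positive mass on the set of maximizers.

The closest later analysis of uncorrected moves is that of Akyildiz and Míguez (2020). They retain the rate $N^{-1/2}$ by moving at most $\sqrt N$ particles, or by taking short gradient steps. Their constants depend on the likelihood, and their time-uniform statement assumes that it is bounded below. Theorem 3.1 concerns a narrower class of likelihoods, but its constants do not depend on the sensor.

Zhumekenov et al. (2026) construct properly weighted filters for linear observations with low or degenerate noise. These avoid the bias studied here, but they require pointwise values of the transition density, which LS-N-IPS does not use.

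Two ingredients of Section 3 are borrowed. Step 3 is the standard telescoping argument for mixing kernels (Del Moral and Guionnet, 2001). Lemma 3.2 adapts the synchronous Langevin coupling of Khudiakova, Maas and Pedrotti (2024), with a preconditioning that makes the bound independent of $P$. The balance in (4) resembles the choice of tolerance in approximate Bayesian computation (Barber, Voss and Webster, 2015).

In statistical terms, $M$ is a profile likelihood and $I$ an integrated likelihood. Their agreement for Gaussian location models is standard, and their possible disagreement is discussed by Berger, Liseo and Wolpert (1999). Huang and Kim (2019) give further cases of agreement in normal models. We know of no earlier converse of the kind in Theorem 4.1. If spherical symmetry is assumed, the problem reduces to the integrated Cauchy functional equation solved by Lau and Rao (1982). Most of Section 4 is devoted to deriving that symmetry.

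## 7. CONCLUSIONS

In reliably observed directions, local search replaces integration by maximization. Under (A1) and (A2), with $d\ge2$ and $m\ge3$, this gives a filter that is consistent uniformly over linear sensors exactly when the observation noise is Gaussian. For Gaussian noise and sensors of rank at most $k<d$, a search length of order $N^{-1/(k+2)}$ gives a time-uniform error of the same order, while the worst-case error of N-IPS does not tend to zero.

Three questions remain open. The condition of Theorem 4.1 is vacuous for $m=1$, and we have not determined whether it has non-Gaussian solutions for $m=2$. We have not found the exact order of $\mathcal E_k$ for $k=d$. Finally, Theorem 3.1 relies on mixing, and it would be useful to extend it to Gaussian dynamics noise.
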